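# Short proofs of stability and optimality conditions for parametric convex models

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Short proofs are given of two results of Trujillo-Cortez and Zlobec. Their saddle-point characterization of locally optimal parameters in Lagrange models is read off from one chain of inequalities, which uses neither convexity nor continuity. Their lower semi-continuity implications between three point-to-set mappings are derived, under the original hypotheses, from one lemma on an unperturbed system. An example shows that their application to LFS models needs an additional assumption. Differentiability of the constraints is sufficient.*

**Key words:** *convex model, lower semi-continuity, faithfully convex function, optimal parameter, saddle point*

**AMS subject classifications:** 90C25, 90C31

## 1. Introduction

Two questions arise when a convex program depends on a parameter. Does the feasible set respond continuously to the parameter? How does one recognize a parameter that locally minimizes the optimal value? Trujillo-Cortez and Zlobec [7] give a principal result on each question, and both are proved here in full.

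On optimality, earlier characterizations such as those in [9] require stable perturbations. Theorem 5 of [7] removes this requirement for "Lagrange models". Its proof treats necessity and sufficiency separately, passes through complementary slackness, and takes as known that the multipliers do not depend on the optimal solution. In *Section 3* one chain of inequalities replaces all of these steps. The chain is the classical saddle-value argument, e.g., [4, Sections 28 and 36]. The observation made here is that it evaluates all three members of the optimality condition, so that nothing is left to prove in either direction.

On stability, Theorems 1–4 of [7] compare the feasible set mapping with two auxiliary mappings. The central implication, Theorem 2 there, extends a result for linear systems which [7] attributes to Cánovas, López and Parra [3]. The proofs in [7] use three lemmas, a formula for the cone of directions of constancy from [2], and a semi-continuity theorem quoted from [1, 9]. In *Section 2* we keep one idea of [7], extrapolation along the line through two feasible points. We combine it with Rockafellar's description of faithful convexity by restrictions to lines [5]. One elementary lemma is then enough, and it proves the quoted semi-continuity theorem as well.

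No result of [7] is used below, and *Sections 2* and *3* are independent of each other. The comparisons are made with the proofs in [7], since we know of no simpler ones in the literature. *Section 4* concerns the application to LFS models.

## 2. Stability

The system studied in [7] consists of convex inequalities $f^i(x,\theta)\le0$, equations $A(\theta)x=b(\theta)$, and sign conditions $x\ge0$. Write each equation as two inequalities and each sign condition as $-x_j\le0$. The system becomes

$$g^i(x,\theta)\le 0,\qquad i\in I, \tag{C,$\theta$}$$

where $I$ is finite and each $g^i:\mathbb R^n\times\mathbb R^p\to\mathbb R$ is continuous, and convex in $x$. Let $F(\theta)$ be its solution set and let $\mathsf F=\{\theta:F(\theta)\neq\emptyset\}$. Fix $\theta^\star\in\mathsf F$ and put

$$
\begin{aligned}
I^=(\theta)&=\{i\in I: g^i(x,\theta)=0\text{ for all }x\in F(\theta)\},\\
F^=(\theta)&=\{x: g^i(x,\theta)=0,\ i\in I^=(\theta)\},\\
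F^=_\star(\theta)&=\{x: g^i(x,\theta)\le0,\ i\in I^=(\theta^\star)\}.
\end{aligned}
$$

Both halves of an equation always belong to $I^=(\theta)$. Hence $F$, $F^=$ and $F^=_\star$ are exactly the mappings of [7].

We use the sequential form of lower semi-continuity, e.g., [6, Chapters 4 and 5]. For a mapping $\Gamma$ and a sequence $\theta^k$, let $\operatorname{Li}\Gamma$ be the set of limits of sequences $x^k$ with $x^k\in\Gamma(\theta^k)$ for all large $k$. This set equals $\{x:\operatorname{dist}(x,\Gamma(\theta^k))\to0\}$, so it is closed. The mapping $\Gamma$ is *lower semi-continuous* (l.s.c.) at $\theta^\star$, relative to a set $S\ni\theta^\star$, if

$$\Gamma(\theta^\star)\subset\operatorname{Li}\Gamma$$

for every sequence $\theta^k\to\theta^\star$ in $S$. Below, "l.s.c." always refers to $\theta^\star$ and $S$, and an arbitrary such sequence is fixed in each proof.

Call $y\in F(\theta)$ a *strict point* if $g^i(y,\theta)<0$ for all $i\notin I^=(\theta)$. The following facts are familiar from the theory in [2].

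**Lemma 1.** *Let $\theta\in\mathsf F$. Then $F(\theta)$ has a strict point $y$, and*

$$F^=(\theta)=\{x:g^i(x,\theta)\le0,\ i\in I^=(\theta)\}. \tag{2.1}$$

*Every $x\in F^=(\theta)$ has the form $(1-t)y+tz$ with $z\in F(\theta)$ and $t\in\mathbb R$.*

**Proof.** For each $i\notin I^=(\theta)$ choose a feasible point at which $g^i<0$, and let $y$ be the average of these points. (If there is no such $i$, take any feasible $y$.) By convexity, $y$ is strict.

Let $x$ belong to the right-hand side of (2.1). For small $\epsilon\in(0,1)$, the point $z=(1-\epsilon)y+\epsilon x$ satisfies the constraints in $I^=(\theta)$ by convexity and the others by continuity. Thus $z\in F(\theta)$, and

$$0=g^i(z,\theta)\le\epsilon\, g^i(x,\theta)\le0,\qquad i\in I^=(\theta).$$

So $x\in F^=(\theta)$. The reverse inclusion in (2.1) is trivial, and the last claim holds with $t=1/\epsilon$. □

In particular, $F^=(\theta^\star)=F^=_\star(\theta^\star)$.

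As in [7], a function is *faithfully convex* if it has the form $\varphi(Bx+c)+d^{\mathrm T}x+\alpha$ with $\varphi$ strictly convex. Affine functions are included. On a line with direction $v$, such a function is strictly convex if $Bv\ne0$ and affine if $Bv=0$. Therefore:

$$\text{if it vanishes on a segment of positive length, it vanishes on the whole line.} \tag{2.2}$$

The hypothesis of "$P^=$-faithfully convex constraints" on $S$ now reads as follows.

**(FC)** $S\subset\mathsf F$, and $g^i(\cdot,\theta)$ is faithfully convex whenever $\theta\in S$ and $i\in I^=(\theta)$.

**Theorem 1.** ([7, Theorem 2].) *Assume (FC). If $F$ is l.s.c., then $F^=$ is l.s.c.*

**Proof.** By *Lemma 1*, any $x\in F^=(\theta^\star)$ equals $(1-t)y+tz$ with $y,z\in F(\theta^\star)$. Choose $y^k,z^k\in F(\theta^k)$ converging to $y,z$. For $i\in I^=(\theta^k)$, the function

$$s\longmapsto g^i\big((1-s)y^k+sz^k,\theta^k\big)$$

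vanishes on $[0,1]$, because $F(\theta^k)$ is convex. By (2.2), or trivially if $y^k=z^k$, it vanishes at $s=t$. So the points $(1-t)y^k+tz^k$ lie in $F^=(\theta^k)$, and they converge to $x$. □

The next result contains both Theorem 4 of [7] and the implication quoted there from [1, 9]. It holds for any $S\ni\theta^\star$, including $S=\mathbb R^p$.

**Theorem 2.** *If $F^=_\star$ is l.s.c., then $F$ and $F^=$ are l.s.c.*

**Proof.** Let $y$ be any strict point of $F(\theta^\star)$, and choose $y^k\in F^=_\star(\theta^k)$ converging to $y$. For large $k$, continuity gives $g^i(y^k,\theta^k)<0$ for all $i\notin I^=(\theta^\star)$. Hence

$$y^k\in F(\theta^k)\qquad\text{and}\qquad I^=(\theta^k)\subset I^=(\theta^\star).$$

By the first relation, the closed set $\operatorname{Li}F$ contains all strict points. Every $x\in F(\theta^\star)$ is the limit of the strict points $(1-\delta)x+\delta y$ as $\delta\downarrow0$, so $F(\theta^\star)\subset\operatorname{Li}F$.

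By the second relation and (2.1), $F^=_\star(\theta^k)\subset F^=(\theta^k)$ for large $k$. So $F^=(\theta^\star)=F^=_\star(\theta^\star)\subset\operatorname{Li}F^=_\star\subset\operatorname{Li}F^=$. □

The remaining implications concern the set $R(\theta^\star)=\{\theta\in\mathsf F:F^=(\theta)\subset F^=_\star(\theta)\}$, which contains $\theta^\star$.

**Theorem 3.** *Let $\theta^\star\in S\subset R(\theta^\star)$. If $F^=$ is l.s.c., then $F^=_\star$ and $F$ are l.s.c. If (FC) also holds on this $S$, then lower semi-continuity of any one of the three mappings implies that of the other two.*

**Proof.** If $F^=$ is l.s.c., then $F^=_\star(\theta^\star)=F^=(\theta^\star)\subset\operatorname{Li}F^=\subset\operatorname{Li}F^=_\star$, so $F^=_\star$ is l.s.c. *Theorems 1* and *2* give the rest. □

Theorems 1 and 3 of [7] follow on taking $S=R(\theta^\star)$.

## 3. Optimality

We turn to the model

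$$\min_x f(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\le0,\quad i=1,\dots,q, \tag{P,$\theta$}$$

whose data are real-valued functions on $\mathbb R^n\times\mathbb R^p$. Its feasible set is $F(\theta)$, its optimal value is $f^\circ(\theta)$, and its Lagrangian is

$$L(x,u;\theta)=f(x,\theta)+\sum_{i=1}^q u_if^i(x,\theta).$$

Throughout, $x$ ranges over $\mathbb R^n$ and $u$ over $\mathbb R^q_+$. A pair $(\bar x,\bar u)$ is a *saddle point* at $\theta$ if

$$\sup_u L(\bar x,u;\theta)=L(\bar x,\bar u;\theta)=\inf_x L(x,\bar u;\theta).$$

Let $\mathcal L(\theta)$ be the set of all $\bar u$ that occur in saddle points. The model is a *Lagrange model on $S$* if, for each $\theta\in S$, it has an optimal solution and $\mathcal L(\theta)\neq\emptyset$. A parameter $\theta^\star\in S$ is *locally optimal relative to $S$* if $f^\circ(\theta^\star)\le f^\circ(\theta)$ for all $\theta\in S$ in some neighborhood of $\theta^\star$.

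**Theorem 4.** ([7, Theorem 5].) *Let (P,$\theta$) be a Lagrange model on $S$, let $\theta^\star\in S$, and let $x^\star$ solve (P,$\theta^\star$). Then $\theta^\star$ is locally optimal relative to $S$ if, and only if, there are a neighborhood $N$ of $\theta^\star$ and multipliers $u^\circ(\theta)\in\mathcal L(\theta)$, $\theta\in N\cap S$, such that, for each $\theta\in N\cap S$,*

$$L(x^\star,u;\theta^\star)\le L(x^\star,u^\circ(\theta^\star);\theta^\star)\le L(x,u^\circ(\theta);\theta)\quad\text{for all }x\in\mathbb R^n,\ u\in\mathbb R^q_+. \tag{LSP}$$

**Proof.** Clearly $\sup_uL(x,u;\theta)$ equals $f(x,\theta)$ if $x\in F(\theta)$, and $+\infty$ otherwise. So, for any saddle point $(\bar x,\bar u)$ and any optimal solution $x^\circ$ at $\theta\in S$,

$$f^\circ(\theta)\le\sup_uL(\bar x,u;\theta)=\inf_xL(x,\bar u;\theta)\le L(x^\circ,\bar u;\theta)\le\sup_uL(x^\circ,u;\theta)=f^\circ(\theta), \tag{3.1}$$

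and equality holds throughout. Multipliers exist at every $\theta\in S$ by hypothesis. However they are chosen, (3.1) shows that the left member of (LSP) has supremum $f^\circ(\theta^\star)$, the middle member equals $f^\circ(\theta^\star)$, and the right member has infimum $f^\circ(\theta)$. Thus (LSP) holds at $\theta$ exactly when $f^\circ(\theta^\star)\le f^\circ(\theta)$. □

**Remark 1.** *The convexity and continuity assumed in [7] were not used. The proof shows that if (LSP) holds for one choice of multipliers, then it holds for every choice. Since the equivalence is proved for each $\theta$ separately, taking $N=\mathbb R^p$ characterizes the globally optimal parameters of a Lagrange model on $S$.*

## 4. The Case of LFS Models

Let $g$ be a finite convex function. Denote by $D^<$, $D^=$ and $D^\le$ the sets of directions $d$ for which $g(x^\circ+\alpha d)-g(x^\circ)$ is, respectively, negative, zero and non-positive for all small $\alpha>0$. According to [7, Definition 6], $g$ has a *locally flat surface* (is LFS) at $x^\circ$ in either of two cases:

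- $D^<\neq\emptyset$, and $D^\le$ is polyhedral;
- $D^<=\emptyset$, and $D^=$ is polyhedral and equals $\{d:g'(x^\circ;d)=0\}$, where $g'$ is the directional derivative.

A convex model is an *LFS model on $S$* if, for each $\theta\in S$, all constraints are LFS at some optimal solution. Theorem 7 of [7] states that such models are Lagrange models. With the above definition this can fail. The constraint in the next example is borrowed from Duffin's well-known example of a duality gap.

**Example 1.** *For every $\theta$, minimize $x_2$ subject to*

$$g(x)=\sqrt{x_1^2+x_2^2}-x_1\le0.$$

*The feasible set is the ray $K=\{x:x_1\ge0,\ x_2=0\}$. The point $x^\circ=0$ is optimal and $f^\circ=0$. Since $g$ is non-negative and positively homogeneous, $D^<=\emptyset$ and $D^==\{d:g'(0;d)=0\}=K$. So this is an LFS model. But for each $u\ge0$,*

$$L((t,-1),u;\theta)=-1+u\big(\sqrt{t^2+1}-t\big)\longrightarrow-1\qquad(t\to\infty).$$

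*Hence $\inf_xL(x,u;\theta)<f^\circ(\theta)$, and $\mathcal L(\theta)=\emptyset$ by (3.1).*

The example does not affect *Theorem 4*, where multipliers are assumed to exist. For differentiable constraints the LFS property does supply them. This goes back to [8], and a proof is included for completeness.

**Theorem 5.** *Let the data of (P,$\theta$) be convex in $x$. Suppose that, for each $\theta\in S$, all constraints are LFS and differentiable in $x$ at some optimal solution. Then the model is a Lagrange model on $S$, so Theorem 4 applies.*

**Proof.** Fix $\theta\in S$ and omit it from the notation. Let $x^\circ$ be such a solution, let $J=\{i:f^i(x^\circ)=0\}$, and put $h^i(x)=\nabla f^i(x^\circ)(x-x^\circ)$ for $i\in J$. By convexity, $h^i\le f^i$.

The set $D^\le$ of $f^i$ contains every $d$ with $\nabla f^i(x^\circ)d\le0$. Indeed, if the gradient is zero, then $D^<=\emptyset$ and so $D^==\mathbb R^n$. Otherwise $D^<$ contains the open half-space $\nabla f^i(x^\circ)d<0$, and the polyhedral set $D^\le$ contains its closure.

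Consequently, if $h^i(x)\le0$ for all $i\in J$, then $x^\circ+\alpha(x-x^\circ)$ is feasible for small $\alpha>0$. Optimality of $x^\circ$ and convexity of $f$ then give $f(x)\ge f(x^\circ)$.

Now use the multiplier theorem for affine constraints [4, Theorem 28.2]: if a finite convex function $f$ on $\mathbb R^n$ has minimum $m$ subject to finitely many affine inequalities $h^i\le0$, then $f+\sum\bar u_ih^i\ge m$ on $\mathbb R^n$ for some $\bar u_i\ge0$. Setting $\bar u_i=0$ for $i\notin J$, we obtain

$$L(x^\circ,u)\le f(x^\circ)=L(x^\circ,\bar u)\le f(x)+\sum_{i\in J}\bar u_ih^i(x)\le L(x,\bar u)$$

for all $x$ and all $u\ge0$. So $(x^\circ,\bar u)$ is a saddle point. □

## 5. Conclusions

Theorems 1–5 of [7] have been proved from the definitions, with no added hypotheses. The stability implications rest on the existence of a strict point and on the behavior of the constraints along lines. The optimality condition for Lagrange models is, by (3.1), a restatement of $f^\circ(\theta^\star)\le f^\circ(\theta)$, which explains why it needs no stability. For LFS models the required multipliers exist when the constraints are differentiable, but they may fail to exist otherwise.

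## References

[1] B. Bank, J. Guddat, D. Klatte, B. Kummer, K. Tammer, *Non-Linear Parametric Optimization*, Akademie-Verlag, Berlin, 1982.

[2] A. Ben-Israel, A. Ben-Tal, S. Zlobec, *Optimality in Nonlinear Programming: A Feasible Directions Approach*, Wiley-Interscience, New York, 1981.

[3] M. J. Cánovas, M. A. López, J. Parra, *Stability of the feasible set for linear inequality systems: A carrier index set approach*, Tech. rep., University of Alicante, 2000 (as cited in [7]).

[4] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[5] R. T. Rockafellar, *Some convex programs whose duals are linearly constrained*, In: Nonlinear Programming, Academic Press, New York, 1970, pp. 293–322.

[6] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[7] R. Trujillo-Cortez, S. Zlobec, *Stability and optimality in parametric convex programming models*, Mathematical Communications **6**(2001), 107–121.

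[8] X. Zhou, F. Sharifi Mokhtarian, S. Zlobec, *A simple constraint qualification in convex programming*, Mathematical Programming **61**(1993), 385–397.

[9] S. Zlobec, *Characterizing optimality in mathematical programming models*, Acta Applicandae Mathematicae **12**(1988), 113–180.
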